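# An Elementary Proof that Synchronous Lifts Characterise Controllable Fundamental Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of van Goor and Mahony that a controllable system on a connected manifold admits a synchronous lift exactly when it is fundamental, that is, induced by a transitive Lie group action. The original proof obtains the group from Lie's third theorem and the action from Palais' integrability theorem. We use neither result. A composition of flows of the accessibility algebra is recovered, by an explicit formula, from the image of one point and from one matrix. This formula identifies the symmetry group with a leaf of a foliation and shows that its action and product are smooth. Beyond basic calculus on manifolds, only the Frobenius theorem is needed. Two examples illustrate the construction and show that connectedness, which is implicit in the original proof, cannot be dropped.

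## 1 Introduction

An observer and a plant are synchronous when a suitable error between their states stays constant under every common input. Only the correction terms can then change the error, which greatly simplifies Lyapunov analysis. The property underlies nonlinear attitude filters [10] and was formalised for invariant systems on Lie groups in [7]. Van Goor and Mahony [4] asked which systems have a synchronous counterpart when no group is given in advance. Their main result [4, Theorem 5.2] is that, among controllable systems, these are exactly the fundamental ones.

The hard direction is to produce a Lie group. The proof in [4] first shows that the accessibility algebra $\mathfrak L$ is finite-dimensional and complete. It then takes the simply connected group $\mathbf G^s$ supplied by Lie's third theorem, obtains an action on the state space $\mathcal M$ from Palais' theorem [11], and divides by the kernel. Most of the work lies in these two cited theorems. The textbook proof of Palais' theorem [8, Theorem 20.16] and Jouan's proof for transitive families [5, Theorem 4] both start from $\mathbf G^s$, foliate its product with $\mathcal M$, and show that the leaves are covering spaces of $\mathbf G^s$. More general treatments work on Banach manifolds [9], with local Lie groups [3, Appendix D.5], or with Lie groupoids [1].

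In this paper we prove the theorem without first integrating $\mathfrak L$ to an abstract group. If $X$ is a composition of flows of $\mathfrak L$ and $\mathring\xi$ is a fixed origin, then

$$X\longmapsto \big(X(\mathring\xi),\,X_*\big)\in\mathcal M\times\mathbf{GL}(\mathfrak L)$$

has an explicit inverse, and its image is a single leaf of a foliation. This removes Lie's third theorem, the covering argument and the quotient. We state explicitly that $\mathcal M$ is connected. The proof in [4] uses this tacitly, and §6.2 shows that the theorem is false otherwise.

Several ingredients are borrowed. The closest earlier argument is Jouan's, whose leaf lies in $\mathcal M\times\mathbf G^s$, and our constant-rank step is a case of [5, Lemma 1]. Giving a transformation group the manifold structure of a free orbit is a classical device, used by Kobayashi for automorphisms of a parallelism [6, Chapter I]. In Lemma 3.3, the dimension and completeness arguments are those of [4, Theorem 4.4]. The induction on brackets that precedes them in [4] is replaced by naturality of the bracket, as in geometric treatments of superposition rules [2] (see also [12, Corollary III.10]). Our contribution is the construction of the group inside $\mathcal M\times\mathbf{GL}(\mathfrak L)$, which we have not seen used for this purpose.

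Section 2 fixes notation and lists the textbook facts we need. Section 3 derives the consequences of a synchronous lift for the accessibility algebra. Section 4 constructs the group, Section 5 proves the main theorem, and Section 6 contains the examples.

## 2 Preliminaries

Our reference for differential geometry is [8].

### 2.1 Smooth Manifolds

Manifolds are nonempty, finite-dimensional, Hausdorff, second countable and without boundary. We write $\mathfrak X(\mathcal M)$ for the smooth vector fields on $\mathcal M$. Their bracket is given in coordinates by $\operatorname{ad}_g h=[g,h]=\mathrm Dh[g]-\mathrm Dg[h]$. Pushforward by a diffeomorphism $X$ is written $X_*$, and its inverse is $X^*$.

The flow of $g$ is $\mathfrak F_g^t$. For complete $g$ we abbreviate $\mathfrak F_g:=\mathfrak F^1_g$, so that $\mathfrak F^t_g=\mathfrak F_{tg}$. If $V$ is a finite-dimensional space of complete vector fields, then $(g,\xi)\mapsto\mathfrak F_g(\xi)$ is smooth on $V\times\mathcal M$, by smooth dependence of flows on parameters. We use the standard identities [8, Chapter 9]

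$$X\circ\mathfrak F_g=\mathfrak F_{X_*g}\circ X,\qquad\qquad \frac{\mathrm d}{\mathrm dt}(\mathfrak F^t_g)^*h=(\mathfrak F^t_g)^*[g,h],\tag{1}$$

the implicit function theorem, and the following three facts.

- **Naturality** [8, Proposition 8.30]. If $g_i$ is related to $h_i$ by a smooth map for $i=1,2$, then $[g_1,g_2]$ is related to $[h_1,h_2]$ by that map.
- **Uniform time lemma** [8, Lemma 9.15]. A vector field is complete if the integral curves through all points exist on a common interval $(-\varepsilon,\varepsilon)$.
- **Frobenius theorem** [8, Theorems 19.17 and 19.21]. An involutive distribution of constant rank partitions a manifold into leaves, which are connected immersed submanifolds whose tangent spaces are given by the distribution. An integral curve of a vector field in the distribution stays in one leaf. A smooth map into the manifold with values in one leaf is smooth as a map into that leaf.

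### 2.2 Systems

A *system* on $\mathcal M$ is an affine map $f:\mathbb L\to\mathfrak X(\mathcal M)$, $v\mapsto f_v$, defined on a finite-dimensional vector space of inputs. Its *accessibility algebra* $\operatorname{Lie}(\operatorname{im}f)$ is the Lie algebra generated by the fields $f_v$. As in [4], the system is *controllable* if the values of this algebra span every tangent space.

### 2.3 Lie Groups

Let $\mathbf G$ be a Lie group with identity $I$ and Lie algebra $\mathfrak g=\mathrm T_I\mathbf G$. The left translate of $U\in\mathfrak g$ by $X\in\mathbf G$ is written $XU$. An *action* is a smooth map $\phi:\mathbf G\times\mathcal M\to\mathcal M$ with $\phi(I,\xi)=\xi$ and $\phi(Y,\phi(X,\xi))=\phi(XY,\xi)$. It is *transitive* if every map $\phi_\xi:=\phi(\cdot,\xi)$ is a surjective submersion. The *fundamental vector field* of $U\in\mathfrak g$ is $\phi^\sharp_U(\xi):=\mathrm D\phi_\xi(I)[U]$.

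## 3 Synchronous Lifts

We recall two definitions from [4].

**Definition 3.1 (Error Function).** Let $\mathcal G$ and $\mathcal M$ be manifolds. A smooth map $e:\mathcal G\times\mathcal M\to\mathcal M$ is an *error function* if

1. $e_X:=e(X,\cdot)$ is a diffeomorphism of $\mathcal M$ for every $X\in\mathcal G$, and
2. $X\mapsto e_X^{-1}(\xi)$ is a smooth surjective submersion for every $\xi\in\mathcal M$. □

**Definition 3.2 (Synchronous Lift).** A system $f$ on $\mathcal M$ *admits a synchronous lift* if there are a manifold $\mathcal G$, an error function $e$, and a system $f^\dagger:\mathbb L\to\mathfrak X(\mathcal G)$ such that

$$\mathrm D_Xe(X,\xi)[f^\dagger_v(X)]+\mathrm D_\xi e(X,\xi)[f_v(\xi)]=0\tag{2}$$

for all $v\in\mathbb L$, $X\in\mathcal G$ and $\xi\in\mathcal M$. □

A lift constrains the whole accessibility algebra.

**Lemma 3.3.** *If $f$ admits a synchronous lift on $\mathcal G$, then $\mathfrak L=\operatorname{Lie}(\operatorname{im}f)$ has dimension at most $\dim\mathcal G$ and consists of complete vector fields.*

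*Proof.* Equation (2) says that the field $(f_v^\dagger,f_v)$ on $\mathcal G\times\mathcal M$ is $e$-related to zero. This property is preserved by linear combinations and brackets, and both are computed factor by factor. Hence every $g\in\mathfrak L$ has a partner $g^\dagger\in\mathfrak X(\mathcal G)$ with

$$g(\xi)=-\mathrm D_\xi e(X,\xi)^{-1}\,\mathrm D_Xe(X,\xi)[g^\dagger(X)]\qquad\text{for all }X,\xi.\tag{3}$$

Fix $X_0\in\mathcal G$. Taking $X=X_0$ in (3) places $\mathfrak L$ in the image of a linear map $\mathrm T_{X_0}\mathcal G\to\mathfrak X(\mathcal M)$, which gives the dimension bound.

Let $X(t)$, $|t|<\varepsilon$, be an integral curve of $g^\dagger$ starting at $X_0$. For any $\xi_0\in\mathcal M$, put $\xi(t):=e_{X(t)}^{-1}(e_{X_0}(\xi_0))$. Differentiating the constant $e(X(t),\xi(t))$ and comparing with (3) gives $\dot\xi=g(\xi)$. Since $\xi(0)=\xi_0$ and $\varepsilon$ does not depend on $\xi_0$, the uniform time lemma shows that $g$ is complete. ∎

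## 4 Construction of the Symmetry Group

We begin with the usual open-orbit argument, keeping track of smoothness. It will be applied both to the state space and to a leaf.

**Lemma 4.1.** *Let $\mathcal N$ be a connected manifold, let $o\in\mathcal N$, and let $V$ be a finite-dimensional space of complete vector fields whose values span every tangent space. Then each point of $\mathcal N$ has a neighbourhood $\mathcal U$ with smooth maps $g_1,\dots,g_n:\mathcal U\to V$ such that*

$$p=\mathfrak F_{g_1(p)}\circ\cdots\circ\mathfrak F_{g_n(p)}(o)\qquad\text{for all }p\in\mathcal U.\tag{4}$$

*Proof.* Let $q\in\mathcal N$. The map $g\mapsto\mathfrak F_g(q)$ sends $0\in V$ to $q$, and its differential there is the surjection $g\mapsto g(q)$. It therefore has a smooth right inverse $g_1$ on a neighbourhood $\mathcal U$ of $q$. Thus the orbits of the group generated by the $\mathfrak F_g$ are open, and by connectedness there is only one. As $\mathfrak F_g^{-1}=\mathfrak F_{-g}$, we can choose constants $g_2,\dots,g_n\in V$ with $q=\mathfrak F_{g_2}\circ\cdots\circ\mathfrak F_{g_n}(o)$. ∎

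The next theorem is the transitive case of Palais' theorem. Its proof is where the simplification lies.

**Theorem 4.2.** *Let $\mathcal M$ be connected, and let $\mathfrak L\subset\mathfrak X(\mathcal M)$ be a finite-dimensional Lie algebra of complete vector fields whose values span every tangent space. Let $\mathbf G$ be the group of diffeomorphisms generated by $\{\mathfrak F_g\mid g\in\mathfrak L\}$, with product $XY:=Y\circ X$. Then $\mathbf G$ has a Lie group structure for which $\phi(X,\xi):=X(\xi)$ is a transitive action, and there is a linear isomorphism $\lambda:\mathfrak L\to\mathfrak g$ with $\phi^\sharp_{\lambda(g)}=g$.*

*Proof.* **Step 1: a point and a matrix determine a group element.** For $g,h\in\mathfrak L$, define $h_t:=\exp(-t\operatorname{ad}_g)h\in\mathfrak L$ using the matrix exponential. By (1),

$$\frac{\mathrm d}{\mathrm dt}(\mathfrak F^t_g)^*h_t=(\mathfrak F^t_g)^*\big([g,h_t]+\dot h_t\big)=0,$$

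and so

$$(\mathfrak F^t_g)_*h=\exp(-t\operatorname{ad}_g)h.\tag{5}$$

Every $X\in\mathbf G$ therefore preserves $\mathfrak L$, and we regard $X_*$ as an element of $\mathbf{GL}(\mathfrak L)$. Fix $\mathring\xi\in\mathcal M$ and define

$$\iota:\mathbf G\to\mathcal M\times\mathbf{GL}(\mathfrak L),\qquad \iota(X):=\big(X(\mathring\xi),X_*\big).$$

Apply Lemma 4.1 to $\mathcal M$ with $V=\mathfrak L$ and $o=\mathring\xi$. It shows that $\mathcal M$ is a single orbit of $\mathbf G$. Moreover, applying $X$ to (4) and moving it past each flow by (1) gives

$$\boxed{\,X(\xi)=\mathfrak F_{X_*(g_1(\xi))}\circ\cdots\circ\mathfrak F_{X_*(g_n(\xi))}\big(X(\mathring\xi)\big),\qquad \xi\in\mathcal U.\,}\tag{6}$$

Here the maps $g_i:\mathcal U\to\mathfrak L$ do not depend on $X$. The right-hand side is thus a smooth function of $(\iota(X),\xi)$, defined on all of $\mathcal M\times\mathbf{GL}(\mathfrak L)\times\mathcal U$. Since the sets $\mathcal U$ cover $\mathcal M$, the map $\iota$ is injective.

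**Step 2: the image of $\iota$ is a leaf.** For $g\in\mathfrak L$, define a vector field on $\mathcal M\times\mathbf{GL}(\mathfrak L)$ by

$$\hat g(\xi,A):=\big(g(\xi),\,-\operatorname{ad}_g\circ A\big).$$

It is complete, with flow $(\xi,A)\mapsto(\mathfrak F^t_g(\xi),\exp(-t\operatorname{ad}_g)A)$. By (5),

$$\mathfrak F^t_{\hat g}(\iota(X))=\iota(\mathfrak F^t_g\circ X).\tag{7}$$

Hence $\iota(\mathbf G)$ is the orbit of $\iota(I)$ under these flows.

The fields $\hat g$ span a distribution of constant rank $\dim\mathfrak L$. Indeed, suppose $\hat g(\xi,A)=0$. Then $g(\xi)=0$ and $g$ commutes with $\mathfrak L$, so $X_*g=g$ for all $X\in\mathbf G$ by (5). Thus $g$ vanishes on the orbit of $\xi$, which is $\mathcal M$. The distribution is involutive because

$$[\hat g,\hat h](\xi,A)=\big([g,h](\xi),\,(\operatorname{ad}_h\operatorname{ad}_g-\operatorname{ad}_g\operatorname{ad}_h)A\big)=\widehat{[g,h]}(\xi,A).$$

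Let $\mathcal S$ be the leaf through $\iota(I)$. The fields $\hat g$ restrict to complete vector fields on $\mathcal S$ that span its tangent spaces. By Lemma 4.1, $\mathcal S$ is a single orbit of their flows, so $\mathcal S=\iota(\mathbf G)$. From now on we identify $\mathbf G$ with the manifold $\mathcal S$.

**Step 3: the operations are smooth.** The map $\phi$ is smooth by (6). Consequently

$$\iota(XY)=\big(\phi(Y,X(\mathring\xi)),\,Y_*X_*\big)$$

is smooth in $(X,Y)$. It takes values in the leaf $\mathcal S$, so the product is smooth. Left translations are then diffeomorphisms, and the implicit function theorem applied to $XY=I$ shows that inversion is smooth.

Finally, by (7), the curve $t\mapsto\mathfrak F^t_g\circ X$ in $\mathbf G$ has initial velocity $\hat g(X)$. Evaluating this curve at $\xi$ gives

$$\mathrm D\phi_\xi(X)[\hat g(X)]=g(X(\xi)).$$

Each of the surjections $\phi_\xi$ is therefore a submersion. Taking $X=I$ shows that the isomorphism $\lambda(g):=\hat g(I)$ satisfies $\phi^\sharp_{\lambda(g)}=g$. ∎

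## 5 Fundamental Systems

One more definition from [4] is needed to state the main theorem.

**Definition 5.1 (Fundamental System).** A system $f:\mathbb L\to\mathfrak X(\mathcal M)$ is *fundamental* if there are a transitive action $\phi$ of a Lie group $\mathbf G$ on $\mathcal M$ and an affine map $\Lambda:\mathbb L\to\mathfrak g$ with $f_v=\phi^\sharp_{\Lambda(v)}$ for all $v\in\mathbb L$. □

**Theorem 5.2 (van Goor and Mahony).** *A controllable system $f$ on a connected manifold $\mathcal M$ admits a synchronous lift if and only if it is fundamental.*

*Proof.* Suppose that $f$ admits a synchronous lift. By Lemma 3.3 and controllability, Theorem 4.2 applies to $\mathfrak L=\operatorname{Lie}(\operatorname{im}f)$. The map $\Lambda(v):=\lambda(f_v)$ is affine and satisfies $\phi^\sharp_{\Lambda(v)}=f_v$, so $f$ is fundamental.

Conversely, let $f$ be fundamental. As in [4], take $\mathcal G=\mathbf G$, $e(X,\xi):=\phi(X^{-1},\xi)$ and $f^\dagger_v(X):=X\Lambda(v)$. Each $e_X$ is a diffeomorphism with $e_X^{-1}(\xi)=\phi_\xi(X)$, so $e$ is an error function by transitivity. The action law gives

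$$e\big(XY,\phi(Y,\xi)\big)=e(X,\xi).$$

Differentiating with respect to $Y$ at $I$ in the direction $\Lambda(v)$ gives (2). ∎

The construction also allows a lift to be written down before the group has been recognised. For the group of Theorem 4.2, equation (7) gives $X\lambda(g)=\hat g(X)$. Hence, whenever the equivalent conditions of Theorem 5.2 hold, the system

$$\dot{\hat\xi}=f_v(\hat\xi),\qquad\qquad \dot A=-\operatorname{ad}_{f_v}\circ A,\tag{8}$$

restricted to the leaf through $(\mathring\xi,\mathrm{id}_{\mathfrak L})$, is a synchronous lift of $f$. It consists of a copy of the plant and a linear matrix equation built from the structure constants of $\mathfrak L$. The leaf has dimension $\dim\mathfrak L$, which is the least possible by Lemma 3.3.

## 6 Examples

The first example carries out the construction for a familiar system. The second shows why connectedness is needed. Neither is used in the proof above.

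### 6.1 Bearings on the Sphere

Consider the system $f_\Omega(\eta)=-\Omega^\times\eta$ on $\mathrm S^2$ from [4, §7.1], where $\Omega\in\mathbb R^3$ and $\Omega^\times\eta=\Omega\times\eta$. One computes $[f_\Omega,f_W]=f_{\Omega\times W}$. Thus $\mathfrak L\cong\mathbb R^3$ with $\operatorname{ad}_{f_\Omega}=\Omega^\times$, and (8) becomes

$$\dot{\hat\eta}=-\Omega^\times\hat\eta,\qquad\qquad\dot A=-\Omega^\times A.$$

The leaf through $(\mathring\eta,I_3)$ is $\{(A\mathring\eta,A)\mid A\in\mathbf{SO}(3)\}$. Setting $\hat R=A^\top$ recovers the usual lift $\dot{\hat R}=\hat R\,\Omega^\times$.

### 6.2 A Disconnected State Space

The proof of [4, Theorem 4.6] deduces from controllability that a connected group acts transitively, which presupposes that $\mathcal M$ is connected. We show that the conclusion itself can fail on two lines.

Let $\mathcal M=\mathbb R\times\mathbb Z_2$, and let $f$ be given on the two components by

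$$f^0_v=(v_1+v_2x)\,\partial_x,\qquad\qquad f^1_v=(v_1+v_2\sin x)\,\partial_x.$$

This system is controllable in the sense of §2.2. The accessibility algebras of $f^0$ and $f^1$ are

$$\operatorname{span}\{\partial_x,\,x\partial_x\},\qquad\qquad\operatorname{span}\{\partial_x,\,\sin x\,\partial_x,\,\cos x\,\partial_x\},$$

and both consist of complete fields. By Theorems 4.2 and 5.2, each $f^i$ has a synchronous lift on a group $\mathbf G_i$, with error function $e^i$. On $\mathcal G=\mathbf G_0\times\mathbf G_1\times\mathbb Z_2$, define

$$e\big((X_0,X_1,s),(x,i)\big):=\big(e^i(X_i,x),\,i+s\big).$$

This is an error function, since varying $s$ reaches both components. The product of the two lifts satisfies (2), so $f$ admits a synchronous lift.

Suppose that $f$ were fundamental. The fundamental fields of an action form a finite-dimensional Lie algebra of complete fields, and the action preserves this algebra. Let $\mathfrak k_i$ be its restriction to the $i$th line. By transitivity, some group element carries one line onto the other, so $\dim\mathfrak k_0=\dim\mathfrak k_1\ge3$.

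On $\mathfrak k_0$, the operators $P=\operatorname{ad}_{\partial_x}$ and $Q=\operatorname{ad}_{x\partial_x}$ satisfy $P=PQ-QP$. Hence $\operatorname{tr}P^k=\operatorname{tr}(P^kQ-P^{k-1}QP)=0$ for all $k\ge1$, and $P$ is nilpotent. Every field in $\mathfrak k_0$ therefore has a polynomial coefficient. Since $\dim\mathfrak k_0\ge3$, one of these polynomials has degree at least two. Applying a suitable power of $P$ and subtracting an affine field gives $x^2\partial_x\in\mathfrak k_0$. This field is not complete, so $f$ is not fundamental.

## 7 Conclusion

We have proved that a controllable system on a connected manifold admits a synchronous lift exactly when it is fundamental, using no result deeper than the Frobenius theorem. The central step is formula (6), which recovers a symmetry from one point and one matrix. It identifies the symmetry group with a leaf in $\mathcal M\times\mathbf{GL}(\mathfrak L)$ and makes the action smooth. The same construction gives the explicit lift (8), which can be computed from the Lie brackets of the system.
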